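# Learning the Dictionary of Tensor Low-Rank Representation Without Incoherence

Claude

*Autonomous unpublished manuscript*

**Abstract**—Tensor low-rank representation (TLRR) removes sparse corruptions once it has a dictionary spanning the clean data. Its dictionary is built by robust tensor PCA, whose guarantee needs the very incoherence conditions that the dictionary is meant to relax. We ask whether the dictionary can be learned with no incoherence at all, and show that it can. Let a tensor of size at most $n\times n\times n_3$ and tubal rank $r$ be corrupted arbitrarily on a random set of any fixed density below $1/2$. With no further assumption, a polynomial-time algorithm recovers each frontal slice outside $O((rn_3)^3n^{1/2+\gamma})$ rows and columns, for any fixed $\gamma>0$. If the rank survives the deletion of any $Cr^5n_3^6n^{1/2+\gamma}$ horizontal or lateral slices, we obtain an exact dictionary, and TLRR recovers the whole tensor. Under a planted clique conjecture, the exponent $1/2$ is optimal and a polynomial dependence on $n_3$ is unavoidable.

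**Index Terms**—Tensor low-rank representation, dictionary construction, robust PCA, incoherence, planted clique

## 1 Introduction

We observe a tensor

$$\mathcal X=\mathcal L_0+\mathcal E_0\in\mathbb R^{n_1\times n_2\times n_3},\tag{1}$$

where $\mathcal L_0$ has low tubal rank and $\mathcal E_0$ is supported on an unknown constant fraction of the entries. The lateral slices are the samples, and the task is to find $\mathcal L_0$. Zhou, Lu, Feng, Lin and Yan [1] solve

$$\min_{\mathcal Z,\mathcal E}\ \|\mathcal Z\|_*+\lambda\|\mathcal E\|_1,\quad\text{s.t. }\mathcal X=\mathcal A*\mathcal Z+\mathcal E.\tag{2}$$

Robust tensor PCA (R-TPCA) [4] is the case $\mathcal A=\mathcal I$. Its guarantee needs small row, column and total incoherence parameters $\mu_1,\mu_2,\mu_3$. The dictionary $\mathcal A$ is introduced to relax the conditions on $\mu_1$ and $\mu_3$.

For this purpose $\mathcal A$ must have low rank and span the clean samples. In [1] it is the truncated output of R-TPCA, which is known to have both properties only when R-TPCA is already exact. This raises a question: *can the dictionary be computed from the corrupted data when incoherence fails?*

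We show that all three parameters can be replaced by one integer, the *redundancy* $h$. It is the least number of horizontal slices, or of lateral slices, whose deletion lowers the rank, and it does not depend on their magnitudes. With $n=\max(n_1,n_2)$, the contributions are as follows.

1) Every tensor of small enough rank can be recovered in polynomial time outside a few slices (Theorem 1).

2) If $h\ge Cr^5n_3^6n^{1/2+\gamma}$, an exact dictionary can be computed in polynomial time, and TLRR then recovers $\mathcal L_0$ (Theorem 2).

3) Under a planted clique conjecture, recovery is hard at $h=n^{1/2-\gamma}$. It is also hard at $h=n$ and tubal rank one if $n_3$ may reach $n^{2+\gamma}$ (Theorem 3).

Thus for $rn_3=n^{o(1)}$ the computational threshold is $h=n^{1/2\pm o(1)}$. To our knowledge, Theorems 1 and 2 are new for matrices too.

## 2 Related Work

Exact recovery by robust PCA [3] and R-TPCA [4] assumes incoherence, as do recent nonconvex analyses [6]. Zhang et al. [5] allow uneven leverage, provided that entries of high leverage are corrupted less often. Liu et al. [2] introduced the two-stage scheme that [1] extends, and their theorem also assumes a suitable dictionary.

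Without incoherence, Agarwal et al. [7] obtain approximate recovery, with an error governed by the largest clean entry. The $\ell_0$ approximation algorithms of [8], [9] either take time at least exponential in the rank or lose a factor polynomial in it. Such a factor is uninformative at a constant corruption rate.

The closest result concerns matrix completion. Kelner et al. [10] complete most rows and columns of an arbitrary low-rank matrix by alternating error reduction with the removal of rows and columns, and then repair the rest. We borrow this outline. Their observations are reliable, so the error of a row can be estimated. Ours are not, and some wrong rows cannot be located efficiently at all. The main work here is to keep such rows from accumulating.

Several other ideas are borrowed. Lemma 1 is a Rademacher bound in the style of [11]. Lemma 4 uses a variant of Forster's scaling [12]. The reduction of leverage by reweighting follows [13], and the rule for raising scales follows the vertex cover algorithm of [14]. Rescaled $\ell_1$ regression under random corruption appears in [15]. The matrix reduction in Theorem 3(a) is due to Chen [16].

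## 3 Notations and Preliminaries

### 3.1 Notations

We use the t-product, $\mathtt{bcirc}$, pseudo-inverse and tensor nuclear norm of [1]. Padding with zeros, we assume $n_1=n_2=n$. The algorithms are given $r\ge\operatorname{rank}_t(\mathcal L_0)$ and $B\ge0$ with $\|\mathcal L_0\|_\infty\le2^B$. Put $R=rn_3$. Then $\mathtt{bcirc}(\mathcal L_0)$, and hence each frontal slice, has rank at most $R$. The entrywise product is $\circ$.

Fix $\rho<1/2$ and $\gamma\in(0,1/2)$, and let $\varepsilon=1/2-\rho$. The constants $c,C$ and those implied by $\lesssim$ depend only on $\rho$ and $\gamma$. We work with real arithmetic and count an SVD or a semidefinite program as a polynomial-time operation.

### 3.2 Preliminaries

Each entry belongs to $\Omega$ independently with probability $\rho$. The tensor $\mathcal E_0$ is supported in $\Omega$, and its values may be chosen with full knowledge of $\Omega$ and $\mathcal L_0$. The bound $\rho<1/2$ is necessary, since at $\rho=1/2$ two constant tensors can produce identically distributed data.

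We use one standard fact. Let $\delta_e$ be independent Bernoulli($\rho$) variables, let $\mathsf T$ be a set of vectors of Euclidean norm at most $s$, and put $f=\sup_{v\in\mathsf T}\sum_e(\delta_e-\rho)|v_e|$. If $g$ is a vector of independent random signs, then

$$\mathbb Ef\le2\,\mathbb E\sup_{v\in\mathsf T}\langle g,v\rangle,\qquad\mathbb P(f>\mathbb Ef+u)\le e^{-u^2/2s^2}.\tag{3}$$

The first bound is symmetrization and contraction [18, Ch. 11]. The second is concentration for convex Lipschitz functions [18, Thm. 6.10].

Take $\mathsf T$ to be the nuclear norm ball. An $n\times n$ random sign matrix has expected spectral norm $O(\sqrt n)$ [19, Thm. 4.4.5], so (3) gives the following.

**Lemma 1.** *Let $\kappa=C_0\sqrt n$ for a suitable absolute constant $C_0$. With probability at least $1-n_3e^{-n}$, the part of $\Omega$ in each frontal slice satisfies*

$$\sum_{(i,j)\in\Omega}|H_{ij}|\le\rho\|H\|_1+\kappa\|H\|_*\quad\text{for all matrices }H.\tag{4}$$

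Property (4) passes to all submatrices. It is the only property of $\Omega$ used in Section 4.

## 4 Recovery Without Incoherence

### 4.1 Algorithm for One Block

Consider an $m\times m'$ block $X=L+E$ of a frontal slice. Algorithm 1 keeps an estimate $\widehat L$ of rank at most $R$ and a tentative error scale $s_{ij}$ for each entry. Each refinement halves all scales. Between refinements, the scales of suspicious rows and columns are raised again.

**Algorithm 1. Block Recovery**

**Parameters:** $\sigma=\sqrt{mm'}$, $\theta=\kappa/\min(m,m')$, $\nu=\theta^{-1/3}$, $\Lambda=8\sqrt{R/\varepsilon}$, $t_\star=3\lceil B+\log_2(4\Lambda)\rceil$.

**Initialize:** $\widehat L=0$, $\alpha=0\in\mathbb R^m$, $\beta=0\in\mathbb R^{m'}$, $t=0$. At all times,

$$s_{ij}=2^{B-t+\alpha_i+\beta_j},\qquad N_{ij}=\widehat L_{ij}/s_{ij},\qquad Y_{ij}=(X_{ij}-\widehat L_{ij})/s_{ij}.$$

**Repeat** the first applicable step, until none applies.

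1. *Raise.* Suppose some entrywise nonnegative $W$ with $\|W\|_1=1$ satisfies
$$\sum_{|Y_{ij}|\ge2}W_{ij}\ge\tfrac12+\kappa\|W\|_*.$$
Add $\frac m{2n}\sum_jW_{ij}$ to each $\alpha_i$, and $\frac{m'}{2n}\sum_iW_{ij}$ to each $\beta_j$.

2. *Flatten.* If a row $N_i$ satisfies $N_i(N^TN+\sigma^2I)^{-1}N_i^T>\nu/m$, add $1$ to $\alpha_i$. Treat columns likewise, with threshold $\nu/m'$.

3. *Refine.* If $t<t_\star$, let $H$ minimize $\|Y-H\|_1$ subject to
$$\|H\|_\infty\le\Lambda,\qquad\|H\|_F\le3\sigma/\varepsilon,\qquad\|H\|_*\le3\sqrt{2R}\,\sigma/\varepsilon.$$
Change $\widehat L$ so that $N$ becomes a best rank-$R$ approximation of $N+H$ in Frobenius norm. Then add $1$ to $t$.

**Output:** $\widehat L$. Flag the rows with $\alpha_i>t_\star/3$ and the columns with $\beta_j>t_\star/3$.

Finding $W$ and finding $H$ are semidefinite programs.

**Lemma 2.** *Assume (4) and $\theta\le\min(cR^{-3},\log^{-2}n)$. Algorithm 1 stops within $(n+1)t_\star$ steps and flags at most a fraction $CR\theta^{1/3}$ of the rows and of the columns. Outside these and at most $32\kappa R/\varepsilon$ further rows and as many columns, $|\widehat L_{ij}-L_{ij}|\le1/4$.*

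Neither loss depends on $B$. The flagged rows and columns are known and can be treated again. The remaining exceptions are unknown, but there are only $O(R\sqrt n)$ of them.

### 4.2 Recovery Guarantee

**Algorithm 2. Slice Recovery**

Let $K=C_1R^3n^{1/2+\gamma}$, with $C_1$ large. On each frontal slice, call the following procedure with $I=J=[n]$.

1. If $\min(|I|,|J|)<K$, fill $I\times J$ with zeros and return.
2. Run Algorithm 1 on $I\times J$, obtaining flagged sets $I'$ and $J'$. Keep its estimate on $(I\setminus I')\times(J\setminus J')$.
3. Recurse on $I'\times J$ and on $(I\setminus I')\times J'$.

**Theorem 1.** *With probability at least $1-n_3e^{-n}$, the following holds simultaneously for all $\mathcal L_0$ of tubal rank at most $r$ with $\|\mathcal L_0\|_\infty\le2^B$ and all $\mathcal E_0$ supported in $\Omega$. Algorithm 2 runs in time polynomial in $n,n_3,B$. In each frontal slice, its output is within $1/4$ of $\mathcal L_0$ outside at most $C(rn_3)^3n^{1/2+\gamma}$ rows and as many columns.*

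By rescaling the data, $1/4$ can be replaced by any tolerance $\delta$, at the price of adding $\log_2(1/\delta)$ to $B$. For integer data, rounding gives the exact entries.

## 5 Dictionary Construction

### 5.1 Redundancy Condition

Regard a horizontal or lateral slice as an array of $n$ tubes. Let $\mathsf U$ be the real span of the lateral slices of $\mathcal L_0$ and their cyclic shifts along the third mode. This is the set of all t-linear combinations of the samples. Define $\mathsf V$ in the same way from the horizontal slices. Up to a reordering within tubes, these are the column and row spaces of $\mathtt{bcirc}(\mathcal L_0)$.

**Definition 1 (Redundancy).** *The redundancy $h(\mathcal L_0)$ is the least number of nonzero tubes in a nonzero element of $\mathsf U$ or $\mathsf V$. Equivalently, it is the least number of horizontal slices, or of lateral slices, whose deletion lowers the rank of $\mathtt{bcirc}(\mathcal L_0)$.*

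**Example 1.** Let $n_3=1$ and $L_{ij}=\sum_{k=2}^{r+1}k^{i+j}$. Generalized Vandermonde matrices with distinct positive nodes are nonsingular, so $h=n-r+1$. The row and column spaces contain the vector $(2^i)_i$, so $\mu_1,\mu_2\ge3n/(4r)$, close to their largest possible value. The guarantees in [1]–[4] are vacuous here, while Theorem 2 applies up to $r=n^{1/10-\gamma}$ for large $n$.

### 5.2 Exact Recovery Guarantee

Put $\tau=\varepsilon^2/(500R\log n)$. For a space $\mathsf C$ of arrays, the *leverage* of a tube is the sum, over its coordinates, of the diagonal entries of the orthogonal projection onto $\mathsf C$.

To *balance* $\mathsf C$, start with unit weights $w$ on the tubes. While some tube has leverage above $\tau$ in $w\mathsf C$, halve the weight of the first such tube. To *decode* an array $x$ in $\mathsf C$, minimize $\|w(x-v)\|_1$ over $v\in\mathsf C$.

**Lemma 3.** *Let $\mathsf C$ be a fixed space of dimension at most $R$, spanned by integer arrays bounded by $2^B$. Suppose each nonzero element has more than $4R/\tau$ nonzero tubes. Then balancing takes polynomial time, and $\|v\|_F\le\sqrt\tau\|v\|_1$ on $w\mathsf C$. With probability at least $1-n^{-13}$ over a Bernoulli($\rho$) set of coordinates, every $e$ supported on that set satisfies*

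$$\|e-v\|_1\ge\|e\|_1+\varepsilon\|v\|_1\quad\text{for all }v\in w\mathsf C.\tag{5}$$

**Algorithm 3. Dictionary Construction and Recovery**

1. Run Algorithm 2 with $\gamma/2$ in place of $\gamma$, and round the result to $\mathcal X'$. Let $b=Cn_3R^3n^{1/2+\gamma/2}$ be the resulting bound on the numbers of exceptional horizontal and lateral slices.
2. Choose sets $S$ of horizontal slices and $T$ of lateral slices, including each slice independently with probability $\pi=1/(40b)$.
3. Let $\mathsf C$ be spanned by the cyclic shifts of $\mathcal X'(i,T,:)$, $i\in S$. For every $i\in[n]$, decode $\mathcal X(i,T,:)$ in $\mathsf C$ and store the result as $\mathcal A(i,:,:)$.
4. Repeat Steps 2 and 3 independently $C\log n$ times, abandoning any trial that exceeds the time bound of Lemma 3. Keep an $\mathcal A$ whose t-linear span occurs in a majority of the trials.
5. Balance this span. Let $\mathcal D$ have first frontal slice $\operatorname{diag}(w)$ and all other frontal slices zero. Solve (2) with $\lambda=1$, data $\mathcal D*\mathcal X$ and the normalized dictionary $\mathcal P=(\mathcal D*\mathcal A)*(\mathcal D*\mathcal A)^\dagger$.

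**Theorem 2.** *Let $\mathcal L_0$ be a fixed integer tensor of tubal rank at most $r$, with $\|\mathcal L_0\|_\infty\le2^B$ and*

$$h(\mathcal L_0)\ge h_0:=Cr^5n_3^6\,n^{1/2+\gamma}.\tag{6}$$

*Algorithm 3 runs in time polynomial in $n,n_3,B$. With probability at least $1-n^{-10}$, the t-linear span of $\mathcal A$ is exactly $\mathsf U$, and every minimizer in Step 5 satisfies $\mathcal D^{-1}*\mathcal P*\mathcal Z_\star=\mathcal L_0$.*

Rational data reduce to this case given a common denominator. The precision affects only the running time. The Fourier slices need not have equal ranks.

### 5.3 Comparison With R-TPCA and R-TLRR

Consider the mixture model of [1]. Suppose cluster $j$ has at least $d_j+h_0$ samples, any $d_j$ of which span its tensor subspace. Then deleting $h_0$ samples preserves the rank.

In the normalization of [1], each row of each Fourier slice has leverage at most $\mu_2r/n_1$. A set of rows supporting a nonzero vector of the column space has total leverage at least one. Hence (6) holds as soon as $\mu_2r\le n_1/h_0$, with no condition on $\mu_1$ or $\mu_3$. For independent subspaces, the recovered tensor can then be clustered by the block-diagonal property [1, Thm. 2].

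On incoherent data, R-TPCA allows much higher rank and is much faster. The exponents of $r$ and $n_3$ in (6) are not claimed to be optimal.

## 6 Computational Limits

Take a bipartite graph with $k$ groups of $q$ vertices on each side. One uniformly random vertex in each group is hidden. All $k^2$ hidden pairs are joined, and every other pair across the sides is joined independently with probability $1/2$.

We assume that, for every fixed $a>1$ and $q=\lceil k^a\rceil$, no polynomial-time algorithm finds the hidden vertices with probability at least $1/2$. This follows from the partite planted clique conjecture of [17].

**Theorem 3.** *Let $\rho=1/3$. Under this assumption, no polynomial-time algorithm recovers, with probability at least $1/2$, every $0/1$ tensor of tubal rank one in either of these classes:*

*(a) $n_3=1$ and $h\ge n^{1/2-\gamma}$;*

*(b) $n_3\le n^{2+\gamma}$, $h=n$, and $\mu_1,\mu_2$ take their smallest possible values.*

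*On the hard instances, TLRR with the true dictionary is exact with probability tending to one.*

The difficulty therefore lies entirely in constructing the dictionary. Part (a) shows that the exponent $1/2$ in (6) is optimal. Part (b) is specific to tensors and shows that the dependence on $n_3$ in (6) cannot be made subpolynomial.

## 7 Conclusion

The dictionary of TLRR can be learned under any fixed corruption rate below one half, without incoherence. For small tubal rank and short tubes, redundancy slightly above $\sqrt n$ suffices, and redundancy slightly below it is conditionally hard. The best dependence on $r$ and $n_3$ remains open, as does the design of a practical algorithm with the same guarantee.

## Supplementary Material

### A Proof of Lemma 2

Let $M_{ij}=(L_{ij}-\widehat L_{ij})/s_{ij}$. The scales are products of row and column factors, so $N$ and $N+M$ have rank at most $R$, and $M$ has rank at most $2R$. Outside $\Omega$ we have $Y=M$.

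#### A.1 Undetected errors are confined

**Lemma 4.** *If Raise does not apply, there are sets $I,J$ of at most $32\kappa R/\varepsilon$ rows and columns with the following property. The matrix $M_g$ obtained by zeroing them in $M$ satisfies $\|M_g\|_\infty\le\Lambda$ and $\|M_g\|_F\le3\sigma/\varepsilon$.*

*Proof.* For every $W\ge0$, the entries with $|Y_{ij}|\ge2$ carry $W$-mass at most $\frac12\|W\|_1+\kappa\|W\|_*$. The mass on $\Omega$ is bounded by (4). All other entries have $|M_{ij}|<2$, so

$$\varepsilon\|W\|_1\le\sum_{|M_{ij}|<2}W_{ij}+2\kappa\|W\|_*.\tag{7}$$

Choose a maximal family of entries with $|M_{ij}|>\Lambda$ in distinct rows and columns. Let $k$ be its size and $I,J$ its rows and columns. By maximality, $\|M_g\|_\infty\le\Lambda$. If $k\ge1$, order $M_1=M[I,J]$ so that these entries form its diagonal.

Minimize

$$\|\operatorname{diag}(u)M_1\operatorname{diag}(v)\|_*-\Lambda\sum_i(\log u_i+\log v_i)$$

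over $u,v\in(0,1]^k$. The minimum exists because the objective diverges as any coordinate tends to zero. Let $M'=\operatorname{diag}(u)M_1\operatorname{diag}(v)$ at a minimizer. Its SVD gives vectors $p_i,q_j$ with

$$(M_1)_{ij}=\langle p_i,q_j\rangle,\qquad\|M'\|_*=\tfrac12\sum_i\big(u_i^2|p_i|^2+v_i^2|q_i|^2\big).$$

With these vectors fixed, the last expression bounds the nuclear norm from above for every other choice of $u,v$. Hence $u_i$ minimizes $\frac12z^2|p_i|^2-\Lambda\log z$ over $z\in(0,1]$, and likewise for $v_i$. That is,

$$u_i^2|p_i|^2=\min(|p_i|^2,\Lambda),\qquad v_i^2|q_i|^2=\min(|q_i|^2,\Lambda).$$

Since $|p_i||q_i|>\Lambda$, one of these equals $\Lambda$ for each $i$. Thus $\|M'\|_*\ge\Lambda k/2$.

Let $W=M'\circ M'$, extended by zeros. Then

$$\varepsilon\|W\|_1=\varepsilon\|M'\|_F^2\ge\frac{\varepsilon\|M'\|_*^2}{2R}\ge8k^2.$$

The entries of $W$ are inner products of the vectors $u_i^2p_i\otimes p_i$ and $v_j^2q_j\otimes q_j$, which have norm at most $\Lambda$. So $\|W\|_*\le\Lambda^2k$. Also $W_{ij}\le M_{ij}^2$. Now (7) gives $8k^2\le4k^2+2\kappa\Lambda^2k$, that is, $k\le32\kappa R/\varepsilon$.

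Finally, apply (7) to $W=M_g\circ M_g$, and put $f=\|M_g\|_F$. This $W$ has rank at most $4R^2$, so $\|W\|_*\le2R\Lambda f$. Since $\kappa\le\theta\sigma$, and $4\theta R\Lambda\le1$ for small $c$, we get $\varepsilon f^2\le4\sigma^2+\sigma f$. Hence $f\le3\sigma/\varepsilon$. ∎

#### A.2 One refinement

**Lemma 5.** *Suppose Refine replaces $N$ by $N+D$, before $t$ is increased. Then $\|D\|_F\le6\sigma/\varepsilon$ and $\|M_g-D\|_*\lesssim R\theta^{1/3}\sigma$.*

*Proof.* The matrix $N$ is itself a candidate approximation of $N+H$. So $\|D-H\|_F\le\|H\|_F$, which gives the first claim.

*Error of the fit.* By Lemma 4, $M_g$ is feasible in Refine. Put $\Delta=H-M_g$. Let $\Gamma$ be the set of entries in the rows $I$ or the columns $J$, so that $|\Gamma|\lesssim R\theta\sigma^2$. Outside $\Omega\cup\Gamma$ we have $Y=M_g$. The optimality of $H$ and (4) give

$$\|\Delta\|_1\le2\sum_{\Omega\cup\Gamma}|\Delta_{ij}|\le2\rho\|\Delta\|_1+2\kappa\|\Delta\|_*+2\Lambda|\Gamma|.$$

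Hence $\|\Delta\|_1\lesssim R^{3/2}\theta\sigma^2$, and

$$\|\Delta\|_F^2\le2\Lambda\|\Delta\|_1\lesssim R^2\theta\sigma^2.\tag{8}$$

*A rank-$R$ matrix near $N+M_g$.* Flatten does not apply. So the rows $I$ have total leverage at most $\xi=32R\theta\nu/\varepsilon\le1/2$ in the matrix formed by stacking $N$ on $\sigma$ times the identity. Deleting them leaves a Gram matrix at least half the original one. They are therefore linear combinations of the remaining rows, with squared coefficients summing to at most $2\xi$.

Let $\Pi$ be the coordinate projection off $I$. We have shown that

$$N=FN+G,\qquad F=F\Pi,\qquad\|F-\Pi\|_F^2+\sigma^{-2}\|G\|_F^2\le2\xi$$

for some $F,G$. Similarly $N=NF'+G'$, with $F'=\Pi'F'$ for the projection $\Pi'$ off $J$, and with the same bound. Both $F$ and $F'$ have spectral norm at most $2$.

The matrix $N^\star=F(N+M)F'$ has rank at most $R$. Since $FMF'=FM_gF'$,

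$$N^\star-N-M_g=-G'-GF'+(F-\Pi)M_gF'+M_g(F'-\Pi').$$

By Lemma 4, this has Frobenius norm $\lesssim\sqrt\xi\,\sigma$.

*Error of the truncation.* Compare $N+D$ with the candidate $N^\star$, and use (8) and $R\le\nu$:

$$\|M_g-D\|_F\le\|N^\star-N-M_g\|_F+2\|\Delta\|_F\lesssim\sqrt R\,\theta^{1/3}\sigma.$$

The second claim follows because $M_g-D$ has rank at most $4R$. ∎

#### A.3 The potential

Write $\bar x$ for the average of the coordinates of a vector $x$. Define

$$\Psi=\min\{\bar x+\bar y:\ x,y\ge0,\ |M_{ij}|\le2^{x_i+y_j}\text{ for all }i,j\},$$

$$\Theta=\log\det(I+\sigma^{-2}N^TN),\qquad\Phi=\bar\alpha+\bar\beta+\frac4\varepsilon\Psi+\frac4\nu\Theta.$$

All terms of $\Phi$ are nonnegative and start at zero. Increasing $\alpha$ or $\beta$ never increases $\Psi$ or $\Theta$. Below, $(x,y)$ attains $\Psi$ before the step.

*Raise.* By (4), the entries outside $\Omega$ with $|Y_{ij}|\ge2$ carry $W$-mass at least $\varepsilon$. Each has $x_i+y_j\ge1$, so $x_i\ge1/2$ or $y_j\ge1/2$. The increments of $\alpha$ and $\beta$ are at most $1/2$. Subtract them from $x$ and $y$ and take positive parts. The result is feasible after the step, and shows that $\Psi$ falls by at least $\varepsilon/(2n)$. Meanwhile $\bar\alpha+\bar\beta$ grows by $1/n$. So $\Phi$ falls by at least $1/n$.

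*Flatten.* Halving a row whose tested quantity is $\ell>\nu/m$ multiplies the determinant in $\Theta$ by $1-3\ell/4$. So $\Phi$ changes by at most $1/m-3/m\le-1/n$. Columns are symmetric.

*Refine.* The new $N$ is $2(N+D)$ and has rank at most $R$. By Lemma 5, each singular value is at most twice the old one plus $12\sigma/\varepsilon$. So $\Theta$ grows by $O(R)$.

The new $M$ is $2(M-D)$. By the SVD, we can write $(M_g-D)_{ij}=\langle p_i,q_j\rangle$, where the averages of $|p_i|^2$ and of $|q_j|^2$ both equal $\|M_g-D\|_*/\sigma$. Outside $\Gamma$,

$$2|(M-D)_{ij}|\le2|p_i||q_j|\le2^{|p_i|^2+|q_j|^2}.$$

On $\Gamma$ we have $2|(M-D)_{ij}|\le Cn\,2^{x_i+y_j}$. Thus a feasible pair is obtained by adding $|p_i|^2$ to $x_i$ and $|q_j|^2$ to $y_j$, and a further $\log_2(Cn)$ on $I$ and $J$. It follows that $\Psi$ grows by

$$O(R\theta^{1/3}+R\theta\log n)=O(R\theta^{1/3}).$$

Altogether, $\Phi$ grows by at most $\eta=CR\theta^{1/3}$, and $\eta\le1$ for small $c$.

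*Conclusion.* There are $t_\star$ refinements, hence at most $nt_\star$ other steps, and $\bar\alpha+\bar\beta\le\eta t_\star$ throughout. So at most a fraction $3\eta$ of the rows and of the columns is flagged. At termination Raise does not apply. By Lemma 4, every unflagged entry outside $\Gamma$ has error at most $\Lambda2^{B-t_\star/3}\le1/4$. ∎

### B Proof of Theorem 1

Assume (4) in every frontal slice. Each call of Algorithm 1 has $\theta\le\kappa/K$. For large $C_1$, Lemma 2 applies, the flagged fractions are at most $n^{-\gamma/3}$, and $32\kappa R/\varepsilon\le K$.

Each recursive call therefore reduces the area of its block by a factor of at least $n^{\gamma/3}$. The initial area is $n^2$, and Algorithm 1 is run only on blocks of area at least $K^2\ge n$. So the recursion has at most $2^{3/\gamma+2}$ nodes.

At each node, the entries filled in with error above $1/4$ are covered by $K$ rows and $K$ columns. This follows from the stopping rule or from Lemma 2. Summing over the nodes proves the theorem. ∎

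### C Proof of Lemma 3

Fix an integer basis bounded by $2^B$, and consider its weighted Gram matrix. Halving the weight of a tube divides its leverage by at most four and does not decrease any other leverage. So every tube that has been changed has leverage above $\tau/4$. Leverages sum to at most $R$, so at most $4R/\tau$ tubes are ever changed.

The basis remains independent on the unchanged tubes. Its Gram determinant there is a positive integer, so the full determinant is always at least one. Each step multiplies it by at most $e^{-3\tau/4}$, and initially it is at most $(nn_34^B)^R$. This bounds the number of steps.

At termination, $\|v\|_\infty\le\sqrt\tau\|v\|_F$ on $w\mathsf C$. Together with $\|v\|_F^2\le\|v\|_\infty\|v\|_1$, this gives $\|v\|_F\le\sqrt\tau\|v\|_1$.

Apply (3) to the $\ell_1$ unit ball of $w\mathsf C$, with $s=\sqrt\tau$. Then $\mathbb Ef\le2\sqrt{\tau R}\le\varepsilon/4$. So $f\le\varepsilon/2$ except with probability $e^{-\varepsilon^2/(32\tau)}\le n^{-13}$. On this event, the random set carries at most a fraction $(1-\varepsilon)/2$ of $\|v\|_1$ for every $v\in w\mathsf C$. The triangle inequality gives (5). ∎

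### D Proof of Theorem 2

Since $h\le n$, condition (6) forces $n_3\le n$ and makes $n$ as large as needed. Assume the event of Theorem 1. Then $\mathcal X'=\mathcal L_0$ outside $b$ horizontal and $b$ lateral slices.

*One trial.* With probability at least $0.95$, the sets $S,T$ avoid these slices.

The zero set of an element of $\mathsf U$ or $\mathsf V$ is determined by a maximal independent family of coordinate functionals vanishing on it. Each space therefore has at most $(n^2+1)^R$ supports. By (6), $\pi h>8R/\tau$. A Chernoff bound shows that a given support has fewer than $\pi h/2$ of its tubes selected with probability at most $e^{-\pi h/8}$. By a union bound, with probability at least $0.95$:

- every nonzero element of $\mathsf U$ has a nonzero tube in $S$;
- every nonzero element of $\mathsf V$ has more than $4R/\tau$ nonzero tubes in $T$.

Call the trial good if these properties hold and $S,T$ avoid the exceptional slices. The first property says that the slices in $S$ retain the rank of $\mathtt{bcirc}(\mathcal L_0)$, so their shifts span $\mathsf V$. Hence $\mathsf C=\mathsf V|_T$ in a good trial. Similarly, the second property says that the samples in $T$ have t-linear span $\mathsf U$.

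The space $\mathsf V|_T$ depends only on $\mathcal L_0$ and $T$, so it is independent of $\Omega$. Whenever the second property holds, Lemma 3 applies to it for all $n$ horizontal slices, except with probability $n^{-12}$. In a good trial, (5) then makes every decoding exact, and $\mathcal A=\mathcal L_0(:,T,:)$.

Given $\mathcal X$, the trials are independently good with probability at least $0.9$. So the majority span in Step 4 is $\mathsf U$, except with probability $O(n^{-12}\log n)$.

*The final program.* The weights in Step 5 depend only on $\mathsf U$. Apply Lemma 3 to $\mathsf U$ and all lateral slices of $\Omega$.

The tensor $\mathcal P$ acts as the orthogonal projection onto $w\mathsf U$. So $(\mathcal D*\mathcal L_0,\mathcal D*\mathcal E_0)$ is feasible. Any feasible pair has

$$\mathcal P*\mathcal Z=\mathcal D*\mathcal L_0+\mathcal H,\qquad\mathcal E=\mathcal D*\mathcal E_0-\mathcal H,$$

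where the lateral slices of $\mathcal H$ lie in $w\mathsf U$. The nuclear norm of a single lateral slice is at most its Frobenius norm, so $\|\mathcal H\|_*\le\sqrt\tau\|\mathcal H\|_1$. Using $\|\mathcal Z\|_*\ge\|\mathcal P*\mathcal Z\|_*$ and (5),

$$\|\mathcal Z\|_*+\|\mathcal E\|_1\ge\|\mathcal D*\mathcal L_0\|_*+\|\mathcal D*\mathcal E_0\|_1+(\varepsilon-\sqrt\tau)\|\mathcal H\|_1.$$

Since $\sqrt\tau<\varepsilon$, every minimizer has $\mathcal H=0$. The failure probabilities sum to at most $n^{-10}$. ∎

### E Proof of Theorem 3

Delete each edge independently with probability $1/3$. Each adjacency bit now differs from the indicator of a hidden pair independently with probability $1/3$. Any arrangement of the bits in a tensor is therefore an instance of (1), and recovering $\mathcal L_0$ reveals the hidden vertices. Choose $a>1$ close enough to one.

(a) Use the biadjacency matrix. Then $n=kq$, the clean matrix has rank one, and $h=k\ge n^{1/2-\gamma}$.

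(b) Label the vertices of each group by $0,\dots,q-1$. Put $n=k$ and $n_3=q^2\le n^{2+\gamma}$, and index the third mode from zero. Store the bit between vertex $u$ of left group $i$ and vertex $v$ of right group $j$ at position $(i,j,u+qv)$.

If $u_i,v_j$ are the hidden labels, the clean tube at $(i,j)$ is a unit spike at $u_i+qv_j$. It is the circular convolution of spikes at $u_i$ and $qv_j$. So every Fourier slice has rank one and entries of modulus one. Hence $h=n$, and all row and column leverages are equal, which minimizes $\mu_1$ and $\mu_2$.

In both cases, take as dictionary a nonzero lateral slice of $\mathcal L_0$ divided by $\sqrt k$. Then $\mathcal A^**\mathcal A=\mathcal I$. The elements of $\mathsf U$ are constant on each of $n_3$ disjoint sets of $k$ coordinates and vanish elsewhere, so $\|v\|_F\le\|v\|_1/\sqrt k$ on $\mathsf U$. With probability at least $1-nn_3e^{-ck}$, each such set has at most $0.4k$ corrupted entries in every sample. Then (5) holds with $w=1$ and $\varepsilon=0.2$, and the last argument of Section D shows that (2) with $\lambda=1$ is exact. ∎
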